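# HALF A BIT PER RESTART: THE ANGLE BETWEEN NEW AND STORED VECTORS IN THE IMPLICITLY RESTARTED ARNOLDI METHOD FOR SELF-ADJOINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the implicitly restarted Arnoldi (IRA) method is used with a spectral transformation, the linear systems solved in $l$ earlier cycles supply an initial guess for the current one. Its quality is governed by the angle between the current Arnoldi vector and the span of the stored ones. Xue and Elman observed that this angle decays geometrically but did not bound the rate. We determine the worst-case asymptotic rate for self-adjoint operators. We assume exact shifts, exact solves, and Arnoldi steps that stay uniformly away from breakdown; the last condition holds whenever the retained Ritz values of a nonterminating run converge to isolated eigenvalues. Asymptotically, each stored cycle divides the sine of the angle by at least $\sqrt2$ on average, whatever the spectrum and the numbers of retained vectors and shifts. For every choice of these numbers the constant is best possible. A nonasymptotic version, with constants independent of the dimension, holds for all $l$ outside a set with bounded harmonic sum. This set cannot be dropped, but a slower geometric rate holds for every $l$. Without self-adjointness all the angles can equal $\pi/2$.

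**Key words.** implicitly restarted Arnoldi method, exact shifts, inner-outer iteration, tuning, Chebyshev polynomials

**AMS subject classifications.** 65F15, 65F10, 41A10, 42C05

## 1. Introduction.

Eigenvalues of a large pencil $Av=\lambda Bv$ near a given point are commonly computed by applying the implicitly restarted Arnoldi (IRA) method [12] to a shift-invert or Cayley operator $\mathcal A$. Every Arnoldi step then requires a linear solve, and when the solves are iterative they dominate the cost. All these systems have the same matrix, and the eigensolver itself produces their right-hand sides. This paper is about how nearly dependent those right-hand sides are.

Two established ways to reduce the inner cost are relaxed tolerances [11] and tuned preconditioners [6]. Xue and Elman [16] added a two-phase solver, which first forms an approximate solution from the solutions of the current and $l$ previous cycles and then solves a correction equation. They showed that the residual left by the first phase is controlled by $\sin\varphi_p$, where $\varphi_p$ is the angle between the current Arnoldi vector and the span of the $p$ stored ones. They also derived a recurrence $\tan\varphi_p=\nu_p\sin\varphi_{p-1}$. Their experiments show geometric decay of $\varphi_p$, but they had no upper bound for $\nu_p$. This raises a basic question: does restarting force such decay, and how much is one stored cycle guaranteed to be worth?

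The closest theory concerns restarts that retain at most one Ritz vector. For restarted conjugate gradients, which retains none, Forsythe [5] found a monotone quantity and showed that directions two cycles apart approach each other; see also [4]. Zhuk proved in Hilbert space that the iteration parameters converge along even and odd cycles, both for that method [19] and for $s$-step steepest descent on the Rayleigh quotient [18], which retains one vector. Colbrook, Stepaniants, and Townsend [3] recently settled Forsythe's conjecture, showing in particular that the directions themselves need not converge. Exponential ill-conditioning of the power basis of a Hermitian Krylov space is also known [1]. To our knowledge, no bound on the angle to the span of many cycles has been given, even in these special cases.

In this paper, we answer the question for self-adjoint $\mathcal A$, for any number $k$ of retained vectors and any number $m-k$ of exact shifts. As in [16, section 3], the solves are taken to be exact. We also assume that the run is *nondegenerate*, meaning that its Arnoldi steps stay uniformly away from breakdown. We prove that, with the first stored cycle fixed,

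$$
\limsup_{l\to\infty}\,(\sin\varphi_p)^{1/l}\le \frac1{\sqrt2}, \tag{1.1}
$$

and that the constant cannot be lowered for any $k$ and $m$. Thus a stored cycle is asymptotically worth at least half a bit. If the unwanted spectrum is an interval on which the starting vector has positive spectral density, it is worth at most one bit, however long the cycle is.

For a fixed matrix the angle vanishes once $p$ reaches the dimension. We therefore prove (1.1) in a nonasymptotic form whose constants depend on the problem only through $m$ and the nondegeneracy constant. This form necessarily excludes a thin set of values of $l$, and we complement it with a slower geometric bound valid for all $l$. The main tool is a bound, equally uniform, on the total variation of the exact-shift filters along even and odd cycles. It extends the convergence results of [18, 19] and [3, Lemma 2.1] to nondegenerate runs with any $k$.

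Section 2 reviews the IRA method and expresses the angle through a polynomial minimization problem. Section 3 analyzes the exact shifts and shows that two stored cycles already drive the angle to zero. Section 4 establishes the decay rates. Section 5 shows by examples that the constant, the exceptional set, and self-adjointness are all essential, and section 6 concludes.

## 2. Review: The IRA method and the stored subspaces.

Let $\mathcal A$ be a bounded operator on a Hilbert space of finite or infinite dimension. Fix $1\le k<m$ and put $d=m-k$. Cycle $i=0,1,\dots$ ends with an Arnoldi decomposition

$$
\mathcal AU_m^{(i)}=U_m^{(i)}H_m^{(i)}+h_{m+1,m}^{(i)}u_{m+1}^{(i)}e_m^T. \tag{2.1}
$$

We assume that the method runs forever without breakdown, and we take all subdiagonal entries positive. We write $\mathcal U_j^{(i)}$ for the span of the first $j$ Arnoldi vectors and $\chi_i$ for the characteristic polynomial of the leading block $H_k^{(i)}$.

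With exact shifts, the $k$ eigenvalues of $H_m^{(i)}$ of largest modulus are retained, ties being broken arbitrarily. The others are the zeros of a monic filter $\psi_i$ of degree $d$, and $u_1^{(i+1)}$ is the normalization of $\psi_i(\mathcal A)u_1^{(i)}$. It is standard [12], [14, Chapter 5] that $\det(xI-H_m^{(i)})=\chi_{i+1}(x)\psi_i(x)$ and that, for an $m\times k$ matrix $Q_i$ with orthonormal columns,

$$
\begin{aligned}
U_k^{(i+1)}&=U_m^{(i)}Q_i, & H_m^{(i)}Q_i&=Q_iH_k^{(i+1)},\\
u_{k+1}^{(i+1)}&=u_{m+1}^{(i)}, & h_{m+1,m}^{(i)}e_m^TQ_i&=h_{k+1,k}^{(i+1)}e_k^T .
\end{aligned} \tag{2.2}
$$

For self-adjoint $\mathcal A$ this is the implicitly restarted, or thick-restart, Lanczos method [2, 15]. Retaining the algebraically largest Ritz values is covered by adding a multiple of $I$ to $\mathcal A$.

We use the abbreviations

$$
w_i=u_{k+1}^{(i)},\qquad r_i=h_{k+1,k}^{(i)},\qquad \tau_i=\prod_{t=k+1}^{m}h_{t+1,t}^{(i)} .
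$$

Here $r_i$ is the eigenvalue residual norm of the retained subspace, and $\tau_i$ is the product of the normalizing factors in the $d$ Arnoldi steps leading from $w_i$ to $w_{i+1}$. If $\deg f\le d$ and $f_d$ is the coefficient of $x^d$ in $f$, the Hessenberg structure of (2.1) gives

$$
f(\mathcal A)w_i=U_m^{(i)}f(H_m^{(i)})e_{k+1}+f_d\,\tau_iw_{i+1}. \tag{2.3}
$$

DEFINITION 2.1. *A run of the IRA method is $\gamma$-nondegenerate, where $0<\gamma\le1$, if $\tau_i\ge\gamma\|\mathcal A\|^d$ for all $i$. It is nondegenerate if this holds for some $\gamma$.*

The residual $r_i$ is not a factor of $\tau_i$, so the condition is compatible with convergence.

For $1\le l\le i$, $0\le j<d$, and $p=k+dl+j$, let $\mathcal U_p^{(i,l)}$ be the span of the Arnoldi vectors of cycles $i-l,\dots,i$ that precede $u_{k+j+1}^{(i)}$. By [16, Lemma 3.1] it equals $\mathcal K_p(\mathcal A,u_1^{(i-l)})$. The quantity of interest is

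$$
s_p^{(i,l)}=\sin\angle\bigl(u_{k+j+1}^{(i)},\,\mathcal U_p^{(i,l)}\bigr).
$$

The principal self-adjoint example is $\mathcal A=(A-\sigma B)^{-1}B$ in the $B$-inner product, with $A$ Hermitian, $B$ positive definite, and $\sigma$ real. There $\|Bv\|_2/\|v\|_B$ varies by at most the factor $\kappa(B)^{1/2}$. Hence the best combination of stored solutions, which is the least squares form of the first phase in [16, (3.11)], has relative residual at most $\kappa(B)^{1/2}s_p^{(i,l)}$.

To work with the angle, let $z_i$ be the positive multiple of $u_1^{(i)}$ for which $\chi_i(\mathcal A)z_i=w_i$. For $a\le b$ define

$$
S(a,b)=\operatorname{dist}\bigl(w_b,\mathcal K_{k+d(b-a)}(\mathcal A,z_a)\bigr),\qquad Y_{a,b}=\prod_{i=a}^{b-1}\frac{\psi_i}{\tau_i}.
$$

Thus $S(i-l,i)$ is $s_p^{(i,l)}$ for $j=0$. Finally, let $M_p(v)$ be the minimum of $\|q(\mathcal A)v\|$ over monic $q$ of degree $p$.

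LEMMA 2.2. *For $a\le b$,*

$$
\chi_a(\mathcal A)w_b=\chi_b(\mathcal A)Y_{a,b}(\mathcal A)w_a,\qquad S(a,b)=\frac{M_{k+d(b-a)}(z_a)}{\tau_a\cdots\tau_{b-1}}. \tag{2.4}
$$

*If the run is $\gamma$-nondegenerate, then*

$$
\gamma\,S(i-l,i+1)\le s_p^{(i,l)}\le\gamma^{-1}S(i-l,i), \tag{2.5}
$$

$$
S(a,i)\le\gamma^{-(i-b)}S(c,b)\qquad(a\le c\le b\le i). \tag{2.6}
$$

*Proof.* The Arnoldi recurrence gives $(\chi_{i+1}\psi_i)(\mathcal A)z_i=\tau_iw_{i+1}$, so $z_{i+1}=\psi_i(\mathcal A)z_i/\tau_i$. Hence $w_b=(\chi_bY_{a,b})(\mathcal A)z_a$, which yields the first identity.

Let $a=i-l$. Then $u_{k+j+1}^{(i)}=q(\mathcal A)z_a/\pi$ with $q$ monic of degree $p$ and $\pi=\tau_a\cdots\tau_{i-1}\prod_{t=k+1}^{k+j}h_{t+1,t}^{(i)}$. Therefore $s_p^{(i,l)}=M_p(z_a)/\pi$, and $j=0$ gives the second identity.

For the inequalities, scale so that $\|\mathcal A\|=1$. Then $M_{p+1}\le M_p$ and all subdiagonal entries are at most 1. This gives (2.5) and $S(a,i)\le\gamma^{-(i-b)}S(a,b)$. Also $S(a,b)\le S(c,b)$, because the first of the two Krylov spaces contains the second. ∎

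## 3. Behavior of the exact shifts.

In sections 3 and 4, $\mathcal A$ is self-adjoint and scaled so that $\|\mathcal A\|=1$; scaling does not change the angles. Then $H_m^{(i)}$ is real symmetric tridiagonal, and all polynomials and inner products below are real. We write $\|f\|_\infty$ for the maximum of $|f|$ on $[-\|\mathcal A\|,\|\mathcal A\|]$, so that $\|\psi_i\|_\infty\le2^d$ and $\|\chi_i\|_\infty\le2^k$. The letter $C$ denotes constants depending only on $m$ and $\gamma$.

### 3.1. Motion of the retained subspace.

Let $\Pi_i$ be the orthogonal projector onto $\mathcal U_k^{(i)}$, and let $\vartheta_i=\|\Pi_{i+1}-\Pi_i\|$. This is the quantity $\|W_m^{21}\|$ that is bounded in [6, 16] by the residual *before* the cycle, divided by a separation. The next lemma bounds it by the residual *after* the cycle, with no separation.

LEMMA 3.1. *For every $i$ the following hold.*

(a) *The ordered moduli of the eigenvalues of $H_k^{(i)}$ do not decrease from cycle $i$ to cycle $i+1$, and $r_i^2\le\|H_k^{(i+1)}\|_F^2-\|H_k^{(i)}\|_F^2$. In particular, $\sum_ir_i^2\le k$.*

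(b) $\vartheta_i\le2^dr_{i+1}/\tau_i$.

(c) $\tau_{i+1}^2\ge(1-\vartheta_i^2)\tau_i^2\ge\tau_i^2-4^dr_{i+1}^2$.

*Proof.* Write $H=H_m^{(i)}$, with entries $h_{st}$, and $H_+=H_k^{(i+1)}$.

(a) The singular values of $H_+$ are the $k$ largest ones of $H$, so they dominate those of the submatrix $H_k^{(i)}$. Ky Fan's maximum principle for $H^2$ gives

$$
\|H_+\|_F^2\ge\sum_{t\le k}\|He_t\|^2=\|H_k^{(i)}\|_F^2+r_i^2 .
$$

The sum over $i$ telescopes, and $\|H_+\|_F^2\le k$.

(b) Let $q_1,\dots,q_m$ be the rows of $Q_i$ and put $q_{m+1}=0$. Row $t\ge2$ of $HQ_i=Q_iH_+$ reads

$$
h_{t,t-1}q_{t-1}=q_t(H_+-h_{tt}I)-h_{t+1,t}q_{t+1}.
$$

Backward induction gives $q_t\prod_{s=t}^{m-1}h_{s+1,s}=q_m\pi_t(H_+)$, where $\pi_t$ is the characteristic polynomial of the trailing block of $H$ of order $m-t$. We have $\|\pi_t(H_+)\|\le2^{m-t}$, and $\|q_m\|=r_{i+1}/h_{m+1,m}$ by (2.2). Hence $\|q_t\|\le2^{m-t}r_{i+1}/\tau_i$ for $t>k$. The two subspaces have equal dimension, so $\vartheta_i$ is the norm of the last $d$ rows of $Q_i$. The claim follows.

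(c) Let $v=\chi_{i+1}(\mathcal A)z_i$. Since $\chi_{i+1}-\chi_i$ has degree less than $k$, we have $(I-\Pi_i)v=w_i$. Moreover, $v$ is a multiple of $U_m^{(i)}\chi_{i+1}(H)e_1$, and $Q_i^*\chi_{i+1}(H)=\chi_{i+1}(H_+)Q_i^*=0$. Thus $\Pi_{i+1}v=0$ and $\|\Pi_iv\|\le\vartheta_i\|v\|$, so $(1-\vartheta_i^2)\|v\|^2\le1$.

For every real monic $q$ of degree $m$, self-adjointness gives

$$
\langle q(\mathcal A)z_{i+1},v\rangle=\langle\chi_{i+1}(\mathcal A)z_{i+1},q(\mathcal A)z_i\rangle=\langle w_{i+1},q(\mathcal A)z_i\rangle=\tau_i . \tag{3.1}
$$

For $q=\chi_{i+2}\psi_{i+1}$ we have $q(\mathcal A)z_{i+1}=\tau_{i+1}w_{i+2}$, so $\tau_i\le\tau_{i+1}\|v\|$. This proves the first inequality, and (b) gives the second. ∎

Part (c) replaces Forsythe's monotonicity [5], which is the inequality $\tau_{i+1}\ge\tau_i$ for $k=0$. Identity (3.1) uses only quantities defined by cycle $i$, and it shows that no monic polynomial of degree $m$ annihilates $z_{i+1}$. So if cycle 0 does not break down, no later cycle does. We next show that nondegeneracy is the usual situation.

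PROPOSITION 3.2. *If the retained Ritz values converge to isolated points of the spectrum, then $\Pi_i$ converges in norm and the run is nondegenerate. This holds for every run on a Hermitian matrix that has no pair of nonzero eigenvalues $\lambda,-\lambda$.*

*Proof.* Restrict $\mathcal A$ to the closed Krylov space of $u_1^{(0)}$, where its eigenvalues are simple. Each retained unit Ritz vector has residual at most $r_i$, and $r_i\to0$. The limit of its Ritz value is therefore an isolated eigenvalue of the restriction, and for large $i$ the vector lies within $O(r_i)$ of the corresponding eigenspace. The Ritz vectors are orthonormal, so the $k$ limits are distinct and $\|\Pi_i-\Pi_\infty\|=O(r_i)$ for a fixed projector $\Pi_\infty$. Hence $\sum\vartheta_i^2<\infty$. Lemma 3.1(c), applied from an index beyond which $\vartheta_i<1$, gives $\inf\tau_i>0$.

For a matrix as described, the ordered moduli of the retained Ritz values converge by Lemma 3.1(a). Each of these Ritz values is within $r_i$ of an eigenvalue, and an eigenvalue is determined by its modulus. So the Ritz values converge. ∎

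*Remark* 3.1. A small spectral gap need not make $\gamma$ small. If $\lambda_1,\dots,\lambda_k$ are the dominant eigenvalues of a Hermitian matrix, Lemma 3.1 gives, for all $i$,

$$
\tau_i^2\ge\tau_0^2-4^d\Bigl(\sum_{t=1}^k\lambda_t^2-\|H_k^{(0)}\|_F^2\Bigr).
$$

Any cycle may serve as cycle 0 here.

### 3.2. Bounded variation of the filters.

Put $g_i=U_m^{(i)}\psi_i(H_m^{(i)})e_{k+1}$. Since $\psi_i$ vanishes at the discarded Ritz values, $(f\psi_i)(H_m^{(i)})=Q_i(f\psi_i)(H_k^{(i+1)})Q_i^*$ for every polynomial $f$. Also $\|Q_i^*e_{k+1}\|\le\vartheta_i$. From (2.3) we obtain

$$
\psi_i(\mathcal A)w_i=\tau_iw_{i+1}+g_i,\qquad g_i\in\mathcal U_k^{(i+1)},\qquad\|g_i\|\le2^d\vartheta_i, \tag{3.2}
$$

$$
|\langle\psi_i(\mathcal A)w_i,f(\mathcal A)w_i\rangle|\le2^d\|f\|_\infty\vartheta_i^2\qquad(\deg f<d). \tag{3.3}
$$

In a $\gamma$-nondegenerate run, the coordinates of $w_i,\dots,\mathcal A^{d-1}w_i$ along $u_{k+1}^{(i)},\dots,u_m^{(i)}$ form a triangular matrix with entries of modulus at most 1 and diagonal entries at least $\gamma$. Consequently

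$$
\|f\|_\infty\le C\|f(\mathcal A)w_i\|\qquad(\deg f<d). \tag{3.4}
$$

THEOREM 3.3. *Suppose that the run is $\gamma$-nondegenerate. Let $\delta_i=\|w_{i+2}-w_i\|$ and $\xi_i=\delta_i^2+r_{i+1}^2+r_{i+2}^2+r_{i+3}^2$. Then*

$$
\sum_{i\ge0}\xi_i\le C,\qquad|\tau_{i+1}-\tau_i|+\|\psi_{i+2}-\psi_i\|_\infty\le C\xi_i . \tag{3.5}
$$

*In particular, $\tau_i$ has a limit $\tau_\infty$, and the exact shifts converge along even and along odd cycles.*

*Proof.* By (2.3), $\langle\psi_{i+1}(\mathcal A)w_{i+1},w_i\rangle=\langle w_{i+1},\psi_{i+1}(\mathcal A)w_i\rangle=\tau_i$. Inserting (3.2) for cycle $i+1$ gives

$$
\tfrac12\tau_{i+1}\delta_i^2=\tau_{i+1}-\tau_i+\langle g_{i+1},w_i\rangle. \tag{3.6}
$$

Since $g_{i+1}\in\mathcal U_k^{(i+2)}$ and $\Pi_iw_i=0$, Lemma 3.1(b) yields

$$
|\langle g_{i+1},w_i\rangle|\le2^d\vartheta_{i+1}(\vartheta_i+\vartheta_{i+1})\le C(r_{i+1}^2+r_{i+2}^2).
$$

This bounds $|\tau_{i+1}-\tau_i|$. Summing (3.6), and using $\gamma\le\tau_i\le1$ and $\sum r_i^2\le k$, bounds $\sum\xi_i$.

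For the filters we adapt the double orthogonality argument given for $k=0$ in [3, Lemma 2.1]. Let $f=\psi_i-\psi_{i+2}$, so that $\deg f<d$. By (3.2), $\psi_i(\mathcal A)w_i\in\mathcal U_{k+1}^{(i+1)}$. Hence $(f\psi_i)(\mathcal A)w_i$ lies in $\mathcal U_m^{(i+1)}$ and is orthogonal to $w_{i+2}$. With $v=w_{i+2}-w_i$, it follows that

$$
\|f(\mathcal A)w_{i+2}\|^2=\langle\psi_i(\mathcal A)v,f(\mathcal A)v\rangle-\langle\psi_i(\mathcal A)w_i,f(\mathcal A)w_i\rangle-\langle\psi_{i+2}(\mathcal A)w_{i+2},f(\mathcal A)w_{i+2}\rangle .
$$

By (3.3), the right side is at most $2^d\|f\|_\infty(\delta_i^2+\vartheta_i^2+\vartheta_{i+2}^2)\le C\|f\|_\infty\xi_i$. Now (3.4) gives $\|f\|_\infty\le C\xi_i$. ∎

A first consequence identifies the least memory with which the angles vanish as the iteration proceeds.

COROLLARY 3.4. *In a $\gamma$-nondegenerate run, $s_p^{(i,l)}\le\delta_{i-2}/\gamma$ for all $l\ge2$ and all $j$, where $\sum\delta_i^2\le C$. For $l=1$ and $j=0$, the sine equals 1 in every cycle.*

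*Proof.* Since $w_{i-2}\in\mathcal K_{k+2d}(\mathcal A,z_{i-2})$, we have $S(i-2,i)\le\delta_{i-2}$. Apply (2.5) and (2.6). The last assertion is the orthogonality of $w_i$ to $\mathcal U_m^{(i-1)}$. ∎

## 4. The rate of decay of the angle.

We now let the number of stored cycles grow. Throughout this section the run is $\gamma$-nondegenerate. Define

$$
y_i=\frac{\psi_i\psi_{i+1}}{\tau_i\tau_{i+1}},\qquad\Delta_i=\|y_{i+1}-y_i\|_\infty+\Bigl|\log\frac{\tau_{i+1}}{\tau_i}\Bigr| .
$$

Then $Y_{c,c+2N}=y_cy_{c+2}\cdots y_{c+2N-2}$. Because $y_{i+1}-y_i=(\psi_{i+1}/\tau_{i+1})(\psi_{i+2}/\tau_{i+2}-\psi_i/\tau_i)$, Theorem 3.3 gives

$$
\Delta_i\le C(\xi_i+\xi_{i+1}),\qquad\sum_i\Delta_i\le V, \tag{4.1}
$$

with $V\ge1$ depending only on $m$ and $\gamma$.

The source of the constant in (1.1) is now visible. Over $2L$ cycles the method applies nearly the power $y^L$ of one polynomial $y$. The Chebyshev polynomial $T_L(y)$ is also bounded by 1 where $|y|\le1$, and its leading coefficient is $2^{L-1}$ times as large. The same factor 2 underlies Schiefermayr's lower bound for Chebyshev polynomials of real sets [10]. The difficulty is that $\mathcal A$ may have spectrum where $|y|>1$. The next lemma controls that part through a later cycle $b$, which may lie beyond the stored ones.

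LEMMA 4.1. *Let $c\le b$ and $n\ge1$. Suppose that $F$ has degree $dn$ and leading coefficient $\Lambda/(\tau_c\cdots\tau_{c+n-1})$ with $\Lambda>0$, and that $|F|\le\max\{1,|Y_{c,b}|\}$ on $[-1,1]$. Then $S(c,c+n+k)\le C/\Lambda$.*

*Proof.* By the spectral theorem and (2.4),

$$
\begin{aligned}
\|(F\chi_b\chi_c)(\mathcal A)z_c\|^2&\le\|\chi_b(\mathcal A)w_c\|^2+\|(Y_{c,b}\chi_b)(\mathcal A)w_c\|^2\\
&=\|\chi_b(\mathcal A)w_c\|^2+\|\chi_c(\mathcal A)w_b\|^2\le2\cdot4^k .
\end{aligned}
$$

The polynomial $F\chi_b\chi_c$ has degree $dn+2k\le k+d(n+k)$. Since $M_p$ is nonincreasing in $p$, we get $M_{k+d(n+k)}(z_c)\le2^{k+1}\tau_c\cdots\tau_{c+n-1}/\Lambda$. Now (2.4) gives the claim with $C=2^{k+1}\gamma^{-k}$. ∎

The following is our main theorem.

THEOREM 4.2. *Let $\mathcal A$ be self-adjoint, let the run be $\gamma$-nondegenerate, and let $2^{-1/2}<\rho<1$. There is a constant $K=K(m,\gamma,\rho)$ with the following property. For each $a\ge0$ there is a finite set $\mathcal E_a$ of positive integers, empty for all sufficiently large $a$, such that*

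$$
\sum_{l\in\mathcal E_a}\frac1l\le K\qquad\text{and}\qquad s_p^{(a+l,l)}\le K\rho^{\,l}\quad(l\notin\mathcal E_a,\ 0\le j<d). \tag{4.2}
$$

*In particular, $\limsup_{l\to\infty}\bigl(s_p^{(a+l,l)}\bigr)^{1/l}\le2^{-1/2}$ for all $a$ and $j$.*

*Proof.* Choose $\eta\in(0,\frac12]$ with $e^{2\eta}2^{-(1-\eta)/2}\le\rho$, and let

$$
\mathcal E_a=\Bigl\{l\ge1:\ \sum_{\eta l\le t\le2l/\eta}\Delta_{a+t}>\eta\Bigr\}.
$$

The tails of $\sum\Delta_t$ tend to zero, so $\mathcal E_a$ is finite, and it is empty for large $a$. An index $t$ occurs in the sum for $l$ only if $\eta t/2\le l\le t/\eta$. Hence

$$
\sum_{l\in\mathcal E_a}\frac1l\le\frac1\eta\sum_{t\ge1}\Delta_{a+t}\sum_{\eta t/2\le l\le t/\eta}\frac1l\le\frac V\eta\Bigl(1+\log\frac2{\eta^2}\Bigr).
$$

Now let $l\notin\mathcal E_a$, and put

$$
c=a+\lceil\eta l\rceil,\qquad L=\Bigl\lfloor\frac{l-\lceil\eta l\rceil-k}2\Bigr\rfloor,\qquad N=\lceil L/\eta\rceil .
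$$

If $L<1$, then $l\le2k+6$, and the bound holds after enlarging $K$. Suppose that $L\ge1$. Since $\lceil\eta l\rceil+2N-2\le2l/\eta$,

$$
\Delta_c+\dots+\Delta_{c+2N-2}\le\eta. \tag{4.3}
$$

We apply Lemma 4.1 with $n=2L$, $b=c+2N$, and $F=T_L\bigl(y_c/(1+2\eta)\bigr)$. Fix $x\in[-1,1]$ and write $\beta=|y_c(x)|/(1+2\eta)$. If $\beta\le1$, then $|F(x)|\le1$. If $\beta>1$, then by (4.3) each of the $N$ factors $y_{c+2t}(x)$ of $Y_{c,b}(x)$ has modulus at least $(1+2\eta)\beta-\eta\ge(1+\eta)\beta$. Using $(1+\eta)^{1/\eta}\ge2$, we obtain

$$
|Y_{c,b}(x)|\ge(1+\eta)^N\beta^N\ge(2\beta)^L\ge|F(x)| .
$$

So the lemma applies. By (4.3) again,

$$
\Lambda=\frac{2^{L-1}}{(1+2\eta)^L}\cdot\frac{\tau_c\cdots\tau_{c+2L-1}}{(\tau_c\tau_{c+1})^L}\ge2^{L-1}e^{-4\eta L}.
$$

The index $c+2L+k$ equals $a+l$ or $a+l-1$, and $(1-\eta)l/2-C\le L\le l/2$. Therefore (2.5), (2.6), and Lemma 4.1 give

$$
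s_p^{(a+l,l)}\le\gamma^{-2}S(c,c+2L+k)\le Ce^{4\eta L}2^{-L}\le C\rho^{\,l}.
$$

The last assertion follows because $\mathcal E_a$ is finite and $\rho>2^{-1/2}$ is arbitrary. ∎

The exceptional values of $l$ still enjoy geometric decay, at a rate that depends on $\gamma$.

THEOREM 4.3. *There are $C$ and $\rho_0<1$, depending only on $m$ and $\gamma$, such that every $\gamma$-nondegenerate run on a self-adjoint operator satisfies $s_p^{(i,l)}\le C\rho_0^{\,l}$ for all $1\le l\le i$ and $0\le j<d$.*

*Proof.* Let $R=4^d/\gamma^2$, so that $\|y_t\|_\infty\le R$, and let $\zeta=1-1/(2R^2)\ge31/32$. We first show that

$$
\Delta_c+\dots+\Delta_{b-1}\le\tfrac1{10}\quad\Longrightarrow\quad S(c,b)\le C\zeta^{(b-c)/4}. \tag{4.4}
$$

We may assume that $L=\lfloor(b-c-k)/4\rfloor\ge1$. Put $P_t=y_{c+4t}\,y_{c+4t+2}$ and $F=\prod_{t=0}^{L-1}\bigl((P_t-\frac12)/\zeta\bigr)$. For fixed $x\in[-1,1]$, the values $y_c(x),\dots,y_b(x)$ lie in an interval of length $1/10$.

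If they all have modulus at most 1, then $-1/400\le P_t(x)\le1$, so $|F(x)|\le1$. Otherwise they all have the same sign and modulus above $0.9$. In that case $0<P_t(x)-\frac12\le\zeta P_t(x)$, so $|F(x)|\le|Y_{c,c+4L}(x)|$. Lemma 4.1 with $n=4L$ and $\Lambda=\zeta^{-L}$, followed by (2.6), proves (4.4).

Choose $\kappa\in(0,1)$ with $\gamma^{-\kappa}\zeta^{(1-\kappa)/4}\le\zeta^{1/8}$. Let $T=\lceil10V\rceil$ and $b_t=i-\lfloor\kappa^tl\rfloor$ for $0\le t\le T$. By (4.1), one of the $T$ disjoint ranges $[b_t,b_{t+1})$ satisfies the hypothesis of (4.4). For that $t$, (2.6) gives

$$
S(i-l,i)\le C\gamma^{-\kappa^{t+1}l}\,\zeta^{(\kappa^t-\kappa^{t+1})l/4}\le C\zeta^{\kappa^tl/8}.
$$

Take $\rho_0=\zeta^{\kappa^T/8}$ and use (2.5). ∎

When the unwanted spectrum is an interval, the rate can be bounded from both sides. We use the Erdős–Turán criterion [13, section 4.1]: if a measure on $[\alpha,\beta]$ has almost everywhere positive density, then the $p$th root of the least $L^2$ norm of a monic polynomial of degree $p$ tends to $(\beta-\alpha)/4$.

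COROLLARY 4.4. *Suppose that the spectrum of the self-adjoint operator $\mathcal A$ consists of an interval $[\alpha,\beta]$, $\alpha<\beta$, and $k$ simple eigenvalues outside it, to which the retained Ritz values converge. Suppose also that the spectral measure of $u_1^{(0)}$ has almost everywhere positive density on $[\alpha,\beta]$. Then, for all $a$ and $j$,*

$$
\lim_{l\to\infty}\bigl(s_p^{(a+l,l)}\bigr)^{1/l}=\frac1{\tau_\infty}\Bigl(\frac{\beta-\alpha}4\Bigr)^d\in\Bigl[\frac12,\frac1{\sqrt2}\Bigr].
$$

*Proof.* The run is nondegenerate by Proposition 3.2. Let $c=(\beta-\alpha)/4$. The spectral measure of $z_a$ also has positive density almost everywhere, so discarding the $k$ eigenvalues gives $\liminf M_p(z_a)^{1/p}\ge c$. A monic Chebyshev polynomial of $[\alpha,\beta]$, multiplied by the $k$ linear factors vanishing at those eigenvalues, gives $\limsup M_p(z_a)^{1/p}\le c$. The limit now follows from (2.4) and (2.5), and its upper bound from Theorem 4.2.

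Let $q$ be the monic Chebyshev polynomial of degree $d$ for $[\alpha,\beta]$. Since $\Pi_iw_i=0$ and $\Pi_i\to\Pi_\infty$, the component of $w_i$ along the $k$ eigenvectors tends to zero. By (2.3), $\tau_i\le\|q(\mathcal A)w_i\|\le2c^d+o(1)$, which is the lower bound. ∎

In this setting the gain is tied to the number of cycles stored, whatever their length. Asymptotically, one decimal digit in the first phase costs between $3.3$ and $6.7$ stored cycles. Equivalently, the long-run geometric mean of the factors $\nu_p$ of [16] lies between $2^{-1/d}$ and $2^{-1/(2d)}$.

*Remark* 4.1. The decay is a property of exact shifts. Take an operator and a starting vector $u$ as in Corollary 4.4, but use successive Leja points of $[\alpha,\beta]$ as shifts, in the spirit of [2]. The product $\Psi_l$ of the first $l$ filters has maximum $c^{dl}e^{o(l)}$ on the interval [9, Chapter V], so $M_k(\Psi_l(\mathcal A)u)\le c^{dl}e^{o(l)}$. Comparing leading coefficients as in Lemma 2.2 gives

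$$
S(0,l)=\frac{M_{k+dl}(u)}{M_k(\Psi_l(\mathcal A)u)}\ge e^{-o(l)} .
$$

## 5. Examples.

We address three issues: the optimality of $2^{-1/2}$, the need for the exceptional set, and the need for self-adjointness. The first two share a construction.

Let $\lambda_t=2+t/k$ for $1\le t\le k$, and let $\chi(x)=\prod_t(x-\lambda_t)$. Let $\mu$ be a probability measure on $[-1,1]$ with infinite support. Form the measure consisting of $\epsilon^2\chi^{-2}\mu$ and unit masses at the $\lambda_t$. On its $L^2$ space, let $\mathcal A$ be multiplication by $x$ and let $u_1^{(0)}$ be a positive constant. No breakdown occurs, and $v_0=\chi/\epsilon$ is a unit vector with spectral measure $\mu$. We apply the preceding sections to $\mathcal A/3$, which affects only constants.

For a unit vector $v$ with $M_d(v)>0$, let $\psi[v]$ be the monic polynomial attaining $M_d(v)$, and put $\Phi v=\psi[v](\mathcal A)v/M_d(v)$. This is one cycle with no retained vectors. Let $\Pi_\infty$ be the spectral projector for $\lambda_1,\dots,\lambda_k$.

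LEMMA 5.1. *Suppose that $M_d(v_0)\ge\tau_->0$. There are $c,C>0$, depending only on $m$ and $\tau_-$, such that the following hold for $0<\epsilon\le c$.*

(a) *$\|w_0-v_0\|\le C\epsilon$ and $\sum r_i^2\le C\epsilon^2$. For all $i$, the zeros of $\chi_i$ lie in $[2,3]$, $\|\Pi_i-\Pi_\infty\|\le r_i$, and $\tau_i\ge\tau_-/2$.*

(b) *If $v$ is a unit vector with $\|v-w_i\|\le c$, then*

$$
\|\psi_i-\psi[v]\|_\infty+|\tau_i-M_d(v)|+\|w_{i+1}-\Phi v\|\le C(\|v-w_i\|+r_{i+1}).
$$

(c) $S(0,l)\ge4^{-k}M_{k+dl}(v_0)/(\tau_0\cdots\tau_{l-1})$.

*Proof.* (a) If $\deg f<k$, the $k$ unit masses give $\|f\|_\infty\le C\|f\|$, and hence $|\langle\chi,f\rangle|\le C\epsilon^2\|f\|$. The projection of $\chi$ onto these polynomials is $\chi-\chi_0$, which is therefore $O(\epsilon^2)$ in both norms. Since $\|\chi\|=\epsilon$ and $w_0=\chi_0/\|\chi_0\|$, we get $\|w_0-v_0\|\le C\epsilon$.

The zeros of $\chi_0$ are within $C\epsilon^2$ of the $\lambda_t$, and $\|H_k^{(i)}\|_F^2\le\sum\lambda_t^2$. Lemma 3.1(a) now bounds $\sum r_i^2$ and locates the zeros of $\chi_i$. For $X=(I-\Pi_\infty)U_k^{(i)}$,

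$$
2\|X\|\le\|XH_k^{(i)}\|\le\|\mathcal AX\|+r_i\le\|X\|+r_i,
$$

so $\|\Pi_i-\Pi_\infty\|=\|X\|\le r_i$. In particular $\vartheta_0\le C\epsilon$, and (3.2) gives $\tau_-\le\|\psi_0(\mathcal A)v_0\|\le\tau_0+C\epsilon$. Lemma 3.1(c) gives $\tau_i^2\ge\tau_0^2-C\epsilon^2$, which completes (a).

(b) By (3.4), the least squares problem defining $\psi[v]$ is uniformly well conditioned for $v$ near $w_i$. Its solution and residual are thus Lipschitz in $v$ there. By (3.2) and $w_{i+1}\perp\mathcal K_d(\mathcal A,w_i)$, the vector $(\psi_i-\psi[w_i])(\mathcal A)w_i$ is the projection of $g_i$ onto $\mathcal K_d(\mathcal A,w_i)$, and $\|g_i\|\le Cr_{i+1}$. This gives the stated bound for $\psi_i-\psi[v]$ and for $\tau_iw_{i+1}-\psi[v](\mathcal A)v$. The other two bounds follow from $\tau_i\ge\tau_-/2$.

(c) The vector $z_0$ is the constant $1/\|\chi_0\|\ge1/\epsilon$, and $|\chi|\le4^k$ on $[-1,1]$. Hence $M_p(z_0)\ge4^{-k}M_p(v_0)$, and (2.4) applies. ∎

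We also need a classical lower bound. Let $\omega_E$ be the equilibrium measure of a compact set $E$ of positive capacity. Frostman's theorem [8, Theorem 3.3.4] gives $\int\log|q|\,d\omega_E\ge p\log\operatorname{cap}E$ for monic $q$ of degree $p$. By Jensen's inequality,

$$
d\mu\ge f\,d\omega_E\quad\Longrightarrow\quad M_p(v_0)\ge(\operatorname{cap}E)^p\exp\Bigl(\tfrac12\int\log f\,d\omega_E\Bigr). \tag{5.1}
$$

Below, $\omega$ is the arcsine measure, the equilibrium measure of $[-1,1]$.

The first example perturbs a two-cycle that is barely stable. For $k=0$, the stability of two-cycles was studied in [7, 17].

THEOREM 5.2. *For every $1\le k<m$ and $\rho<2^{-1/2}$ there is a self-adjoint operator and a run that converges to its $k$ isolated dominant eigenvalues and satisfies $\liminf_{l\to\infty}S(0,l)^{1/l}>\rho$. The run is $\gamma$-nondegenerate with $\gamma$ depending only on $m$.*

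*Proof.* Let $x_t=\cos(t\pi/d)$ for $0\le t\le d$. Let $\omega_d$ have mass $1/d$ at each node $x_t$, halved at the two ends. This quadrature rule agrees with $\omega$ up to degree $2d-1$. Put $d\mu_\pm=(1\pm T_d/\sqrt2)\,d\omega_d$. Since $T_d^2=1$ at the nodes,

$$
(T_d\mp2^{-1/2})\,d\mu_\pm=\tfrac12T_d\,d\omega_d,\qquad(T_d\mp2^{-1/2})^2\,d\mu_\pm=\tfrac12\,d\mu_\mp .
$$

Thus a vector $v$ with spectral measure $\mu_\pm$ has $\psi[v]=2^{1-d}(T_d\mp2^{-1/2})$ and $M_d(v)=\tau_*:=\sqrt2\,2^{-d}$, and $\Phi v$ has spectral measure $\mu_\mp$. The product of the two filters, divided by $\tau_*^2$, is $2T_d^2-1=T_{2d}$.

Fix $0<\alpha<1$ with $\sqrt{\alpha/2}>\rho$, and let $E=T_{2d}^{-1}([-\alpha,\alpha])$. This subset of $[-1,1]$ contains no node. The formula for the capacity of a polynomial preimage [8, Theorem 5.2.5] gives $(\operatorname{cap}E)^d=\sqrt\alpha\,2^{-d}=\sqrt{\alpha/2}\,\tau_*$.

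Take $\mu=(1-\epsilon^2)\mu_++\epsilon^2\omega_E$. Lemma 5.1 applies with $\tau_-=\tau_*/2$ and gives convergence and nondegeneracy. Let $\mathcal X$ be the invariant subspace belonging to the nodes. The normalized projection of $v_0$ onto $\mathcal X$ has spectral measure $\mu_+$ and is within $C\epsilon$ of $w_0$. Two applications of Lemma 5.1(b) give

$$
\|y_0-T_{2d}\|_\infty+|\tau_0-\tau_*|\le C\epsilon. \tag{5.2}
$$

We show that the run stays near this two-cycle. Every unit $v\in\mathcal X$ with $M_d(v)>0$ satisfies $\Phi^2v=v$ [5, Theorem 4.8]. Indeed, $\dim\mathcal X=d+1$, so the Lanczos process from $\Phi v$ retraces the one from $v$ backwards. Let $\beta_i=\operatorname{dist}(w_i,\mathcal X)$. Applying Lemma 5.1(b) twice, starting from the normalized projection of $w_i$, gives

$$
\delta_i\le C(\beta_i+r_{i+1}+r_{i+2}). \tag{5.3}
$$

If $\beta_i+r_{i+1}$ is too large for the lemma, (5.3) holds anyway because $\delta_i\le2$.

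On $E$ we have $w_i=(\chi_i/\chi_0)Y_{0,i}w_0$ and $|\chi_i/\chi_0|\le4^k$, and the restriction of $w_0$ to $E$ has norm at most $C\epsilon$. Also $\|\Pi_\infty w_i\|\le r_i$. Therefore

$$
\beta_i\le r_i+C\epsilon\max_E|Y_{0,i}|. \tag{5.4}
$$

Let $\alpha'=(1+\alpha)/2$. We claim that, for small $\epsilon$, $|y_t|\le\alpha'$ on $E$ for all $t$. The case $t=0$ follows from (5.2). If the claim holds for $t\le n$, then $\max_E|Y_{0,i}|\le C(\alpha')^{i/2}$ for $i\le n+1$. By (5.3), (5.4), and Lemma 5.1(a), $\sum_{i\le n+1}\xi_i\le C_\alpha\epsilon^2$, where $C_\alpha$ denotes constants depending only on $m$ and $\alpha$. By (4.1),

$$
\Delta_0+\dots+\Delta_n\le C_\alpha\epsilon^2. \tag{5.5}
$$

Hence $|y_{n+1}|\le\alpha+C\epsilon+C_\alpha\epsilon^2\le\alpha'$ on $E$, provided that $\epsilon$ is below a threshold independent of $n$. This proves the claim.

So (5.5) holds for every $n$, and $\tau_i\le\tau_*+C_\alpha\epsilon$ for every $i$. Lemma 5.1(c) and (5.1) give

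$$
S(0,l)\ge4^{-k}\epsilon\,(\operatorname{cap}E)^k\Bigl(\frac{\sqrt{\alpha/2}\;\tau_*}{\tau_*+C_\alpha\epsilon}\Bigr)^l .
$$

The fraction exceeds $\rho$ for small $\epsilon$. ∎

*Remark* 5.1. Any finite part of a run from Lemma 5.1 is realized by a Hermitian matrix. Compress $\mathcal A$ to $\mathcal K_n(\mathcal A,u_1^{(0)})$. For large $n$, a given finite number of cycles is unchanged. The bound $\|H_k^{(i)}\|_F^2\le\sum\lambda_t^2$ persists, so Lemma 3.1 still gives $\tau_i\ge\tau_-/2$ for all $i$. It follows that (4.2) fails for every $\rho<2^{-1/2}$, even among matrices.

In the second example, spectral components that are initially tiny emerge together at a prescribed cycle.

THEOREM 5.3. *For every $1\le k<m$ and $0<\rho<1$ there is $\gamma>0$ such that, for each $l\ge1$, some $\gamma$-nondegenerate run on a Hermitian matrix has $S(0,l)\ge\frac12\,8^{-k}\rho^{\,l}$.*

*Proof.* For $0<b<1$ let $f(t)=\min\{1,b/|t|\}^{2l}$ and $d\mu=Z^{-1}f(T_d(x))\,d\omega(x)$, where $Z\le1$ is the normalizing constant. The map $T_d$ preserves $\omega$. Moreover, $\int T_j\,g(T_d)\,d\omega=0$ for all bounded $g$ when $0<j<d$, and for odd $g$ when $j=0$.

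It follows by induction that $\psi[\Phi^iv_0]=2^{1-d}T_d$ for all $i$. In particular, $M_d(v_0)^2\ge4^{1-d}\int_{-b}^bt^2\,d\omega(t)$, so $\tau_-$ and $\gamma$ can be chosen independently of $l$. Since $t^{2l}f(t)\le b^{2l}$,

$$
\prod_{i<l}M_d(\Phi^iv_0)=2^{(1-d)l}\,\|T_d^{\,l}\|_{L^2(\mu)}\le2^{(1-d)l}b^lZ^{-1/2}.
$$

Let $I(b)=\int\log\max\{b,|t|\}\,d\omega(t)$. From (5.1) with $E=[-1,1]$,

$$
M_{k+dl}(v_0)\ge2^{-k-dl}Z^{-1/2}b^le^{-lI(b)}.
$$

As $b\to0$, $I(b)\to-\log2$, so we can fix $b$ with $e^{-I(b)}/2\ge\rho$. Repeated use of Lemma 5.1(b) shows that $\tau_i\to M_d(\Phi^iv_0)$ as $\epsilon\to0$, for each $i<l$. For small $\epsilon$, Lemma 5.1(c) gives the stated bound, and Remark 5.1 supplies the matrix. ∎

Thus $\mathcal E_a$ cannot be removed from Theorem 4.2, and $\rho_0$ in Theorem 4.3 cannot be made independent of $\gamma$. Our last example drops self-adjointness.

PROPOSITION 5.4. *Let $G$ be a $k\times k$ upper Hessenberg matrix with positive subdiagonal. Let $N$ be a bounded operator with $Nf_t=\kappa_tf_t+f_{t+1}$ for orthonormal vectors $f_1,f_2,\dots$. Suppose that every eigenvalue of $G$ is larger in modulus than every $\kappa_t$. For $\epsilon>0$, let*

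$$
\mathcal A=\begin{bmatrix}G&0\\ \epsilon f_1e_k^T&N\end{bmatrix},\qquad u_1^{(0)}=e_1 .
$$

*Then $\tau_i=1$ and $s_p^{(i,l)}=1$ for all $i$, $l$, and $j$.*

*Proof.* We claim that $w_i=f_{di+1}$, that $\chi_i(x)=\det(xI-G)$, and that $\mathcal U_k^{(i)}$ lies in the span of $e_1,\dots,e_k,f_1,\dots,f_{di}$. This is clear for $i=0$. If it holds for $i$, the Arnoldi steps produce $f_{di+2},\dots,f_{di+d+1}$ with normalizing factors 1. The matrix $H_m^{(i)}$ is then block lower triangular, and its eigenvalues are those of $G$ together with $\kappa_{di+1},\dots,\kappa_{di+d}$. The latter are the shifts, so (2.2) gives the claim for $i+1$. Hence $u_{k+j+1}^{(i)}=f_{di+j+1}$ is orthogonal to all earlier Arnoldi vectors. ∎

For instance, let $G$ be symmetric with eigenvalues in $[2,3]$ and let $N$ be the bilateral shift. Then $\mathcal A$ is within $\epsilon$ of a normal operator, and the method reduces to a convergent subspace iteration with $\mathcal A^d$. The same induction applies to a finite lower bidiagonal matrix with unit subdiagonal whose first $k$ diagonal entries are strictly dominant, and it gives right angles until the space is exhausted. So eigenvalues alone cannot guarantee decay.

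## 6. Conclusions.

For nondegenerate runs of the IRA method on self-adjoint problems, with exact shifts and exact solves, the geometric decay seen by Xue and Elman always occurs. Two stored cycles make the angle tend to zero as the iteration proceeds. As the memory grows, each cycle is asymptotically worth at least half a bit, and this value is sharp for all $k$ and $m$. The cause is that the exact shifts settle into a two-cycle, so the method keeps applying powers of one polynomial where a Chebyshev polynomial of it would be exponentially smaller.

Our constants are independent of the dimension, but we have not tried to make them small. We also have not treated the effect of inner solve errors on the angles. The test problems in [16] are non-Hermitian and lie outside these theorems; Proposition 5.4 shows that an explanation of the decay there must use further properties of the operator.
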